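\documentclass{article}

\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dP}{\mathrm{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Sun}{\mathcal{S}_{\mathrm{un}}}
\newcommand{\hSun}{\hat{\mathcal{S}}_{\mathrm{un}}}
\newcommand{\MoM}{\mathrm{MoM}}
\newcommand{\sbg}{\mathrm{subG}}

\begin{document}

\title{Multiple Support Recovery by Splitting the Measurements:\\ An Elementary Proof}
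\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $n$ random vectors in $\R^d$ is supported on one of $\ell$ unknown disjoint sets of size $k$, and is seen only through $m<k$ random linear measurements. Ramesh, Murthy and Tyagi proved that the sets can be recovered to accuracy $\varepsilon$ from $\tilde O(k^4\ell^4/(\varepsilon m^4))$ samples. We give a short, elementary proof of their theorem. Dividing the measurements of a sample into four groups produces four conditionally independent, unbiased estimates of that sample. Products of these estimates reveal which coordinates are active and which are active together. The analysis consists of one second moment calculation and Chebyshev's inequality. It also gives more: $\tilde O(k^4\ell^2/m^4)$ samples suffice for exact recovery, whenever $4\le m<k$.
\end{abstract}

\section{Introduction}

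In \emph{multiple support recovery}, there are unknown, pairwise disjoint sets $\cS_1,\ldots,\cS_\ell\subset[d]$ of size $k$, and random samples $X_1,\ldots,X_n\in\R^d$, each supported on one of these sets. An observer receives random $m\times d$ matrices $\Phi_j$ together with the vectors $Y_j=\Phi_jX_j$. The observer is not told which set belongs to which sample, and has to find the sets. The regime of interest is $m<k$, where a sample cannot be reconstructed from its measurements even if its support is known.

Ramesh, Murthy and Tyagi \cite{RMT} showed that the supports can nevertheless be recovered in this regime, and bounded the number of samples needed. The purpose of this note is to prove their bound from first principles, by a much shorter argument.

\subsection{Prior work}

For a single support, $\Theta((k/m)^2\log (k(d-k)))$ samples are necessary and sufficient when $(\log k)^2\le m<k/2$ \cite{RMTsingle}. The estimator there averages the squared entries of the proxies $\Phi_j^\top Y_j$.

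For several supports, the only proof of the bound that we know of is the original one in \cite{RMT}. It invokes \cite{RMTsingle} to find the union of the supports, and then applies spectral clustering to a matrix of fourth moments of the proxies. The mean of this matrix and its eigengap are found by a long case analysis of polynomials of degree eight in the entries of $\Phi_j$. The fluctuations are controlled by an extension of Rudelson's inequality, together with moment bounds derived from the Hanson--Wright inequality. The Davis--Kahan theorem, an analysis of $\ell$-means, and a boosting argument for partitions complete the proof.

The tools we use are all known. We keep two ideas from \cite{RMT}: finding the union first, and comparing coordinates through products of per-sample variance estimates. Multiplying estimates built from two independent sets of measurements of one vector, so as to estimate second moments without bias, appears in the work of Krishnamurthy, Azizyan and Singh \cite{KAS} on subspace learning and of Kong et al.\ \cite{Kong} on mixed linear regression. For other mixture models, Mazumdar and Pal \cite{MP}, building on \cite{GMP}, recover supports by estimating how many of them contain a given small set of coordinates. They also treat single coordinates first and subsets of the union afterwards. Finally, the median of means goes back to \cite{NY,JVV,AMS}.

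\subsection{Contributions and Techniques}

The supports can be read off from two moments of a sample $X$. The moment $\E[X_u^2]$ is positive exactly when $u$ lies in some support, and $\E[X_u^2X_v^2]$ is positive exactly when $u$ and $v$ lie in the same support. There are two obstacles to using this directly.

The first is bias. Powers of the proxy $\Phi^\top Y$ reuse the same random matrix, so their means contain many unwanted terms. We build four proxies from four disjoint groups of rows, and use each at most once in any product. Given $X$, the factors are independent, and the unwanted terms never arise. The same independence factorizes the second moment.

The second is heavy tails, because of which an entrywise analysis was set aside in \cite[Section 3.2]{RMT}. We replace the average by a median of means, for which a variance bound is enough. All the relevant entries are then accurate at once, and sorting them recovers the supports. No eigenvectors or matrix inequalities are needed, and one lemma serves both steps, so the main theorem of \cite{RMTsingle} is not needed either.

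\subsection{Organization}

Section~\ref{sec:formulation} gives the model and the theorem, Section~\ref{sec:estimator} the estimator, and Section~\ref{sec:analysis} the proof. Section~\ref{sec:discussion} comments on the scope of the result. The appendix proves two textbook facts for completeness.

\subsection{Notation}

We write $[d]=\{1,\ldots,d\}$. The entries of a vector $X_j$ are $X_{ju}$, and those of a matrix $\Phi_j$ are $\Phi_j(r,u)$. The sample index $j$ is dropped when only one sample is involved. The Euclidean norm is $\|\cdot\|_2$, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$ for a random variable $Z$. For centered $Z$, the notation $Z\sim\sbg(\sigma^2)$ means that $\E e^{\theta Z}\le e^{\theta^2\sigma^2/2}$ for all real $\theta$.

\section{Problem formulation and main result}\label{sec:formulation}

The model is that of \cite{RMT}. Fix pairwise disjoint sets $\cS_1,\ldots,\cS_\ell\subset[d]$ of size $k$, and let $\Sun$ be their union. The samples $X_1,\ldots,X_n$ are independent draws from a mixture $\frac1\ell\sum_{i=1}^\ell\dP^{(i)}$ whose components satisfy the following condition.

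\begin{assumption}\label{ass:x}
Under $\dP^{(i)}$, the coordinates of $X$ are independent and centered, and they vanish outside $\cS_i$. For $u\in\cS_i$, we have $\E[X_u^2]=\lambda_0>0$ and $X_u\sim\sbg(c\lambda_0)$, where $c\ge1$ is an absolute constant.
\end{assumption}

We observe $\Phi_j$ and $Y_j=\Phi_jX_j$ for $j\in[n]$. The matrices $\Phi_j$ are independent copies of an $m\times d$ random matrix $\Phi$, drawn independently of the samples.

\begin{assumption}\label{ass:phi}
The entries of $\Phi$ are independent and centered, with $\E[\Phi(r,u)^2]=1/m$ and $\E[\Phi(r,u)^4]\le c_2/m^2$, where $c_2\ge1$ is an absolute constant.
\end{assumption}

These conditions are implied by Assumptions 1 and 2 of \cite{RMT}. Those also fix the fourth moment of $X_u$, and require subgaussian matrix entries with prescribed sixth and eighth moments. We do not need these extra conditions.

\begin{definition}[\cite{RMT}]
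The \emph{sample complexity} $n^*(\ell,m,k,d,\varepsilon,\delta)$ is the least $n$ for which some map from $(Y_j,\Phi_j)_{j\in[n]}$ to pairwise disjoint sets $\hat\cS_1,\ldots,\hat\cS_\ell\subset[d]$ has the following property. For every choice of the supports, with probability at least $1-\delta$, there is a permutation $\sigma$ of $[\ell]$ with
\[
\sum_{i=1}^\ell|\cS_i\,\Delta\,\hat\cS_{\sigma(i)}|<k\varepsilon\ell^2,
\]
where $\Delta$ is the symmetric difference.
\end{definition}

Exact recovery meets this criterion for every $\varepsilon>0$. The second assertion below is \cite[Theorem 1]{RMT}, and the first is the stronger statement from which we deduce it.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:x} and \ref{ass:phi} hold, let $4\le m<k$, and let $\delta\in(0,1)$. There is a constant $C$, depending only on $c$ and $c_2$, such that if
\begin{equation}\label{eq:new}
n\ge C\max\left\{\frac{k^4\ell^2}{m^4}\log\frac{k\ell}{\delta},\ \frac{k^2\ell^2}{m^2}\log\frac d\delta\right\},
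\end{equation}
then with probability at least $1-\delta$, Algorithm~\ref{alg} returns exactly the sets $\cS_1,\ldots,\cS_\ell$, in some order.

Consequently, if $\log k\ge2$, $(\log k\ell)^2\le m<k$ and $1/(k\ell)\le\varepsilon\le1/\ell$, then
\begin{equation}\label{eq:old}
n^*(\ell,m,k,d,\varepsilon,\delta)=O\!\left(\max\left\{\frac1\varepsilon\Big(\frac{k\ell}m\Big)^4(\log k)^4\log (k\ell)\log\frac1\delta,\ \frac{k^2\ell^2}{m^2}\log\frac{k\ell(d-k\ell)}\delta\right\}\right).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:conv}
The factor $\log(1/\delta)$ in \eqref{eq:old} is understood as $\max\{1,\log(1/\delta)\}$. This matters only for $\delta$ near $1$, and it agrees with \cite{RMT}, where the factor arises as $\lceil8\log(1/\delta)\rceil$. When $d=k\ell$, the second term of \eqref{eq:old} is absent.
\end{remark}

\section{The estimator}\label{sec:estimator}

Let $s=\lfloor m/4\rfloor$. Since $m\ge4$, we have $s\ge1$ and $m\le4s+3\le7s$. Fix four disjoint sets of rows $R_1,\ldots,R_4\subset[m]$, each of size $s$. The four \emph{proxies} of the $j$th sample are given by
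\begin{equation}\label{eq:proxy}
\hat X^{(b)}_{ju}=\frac ms\sum_{r\in R_b}\Phi_j(r,u)\,Y_{jr},\qquad u\in[d],\ b\in[4].
\end{equation}

We combine different samples using the \emph{median of means}. Given numbers $z_1,\ldots,z_n$ and an integer $L\le n$, cut the first $L\lfloor n/L\rfloor$ numbers into $L$ consecutive batches of equal size, and average each batch. Let $\MoM_L(z_j:j\in[n])$ be the $\lceil L/2\rceil$th smallest of these averages.

\subsection{Recovering the union of supports}

For $u\in[d]$, we estimate $\E[X_u^2]$ by
\begin{equation}\label{eq:lambda}
\tilde\lambda_u=\MoM_{L_1}\big(\hat X^{(1)}_{ju}\hat X^{(2)}_{ju}:j\in[n]\big),\qquad L_1=\Big\lceil\log_2\frac{2d}\delta\Big\rceil.
\end{equation}
The estimate $\hSun$ consists of the $k\ell$ coordinates with the largest values of $\tilde\lambda_u$. Ties, here and below, are broken in favor of the smaller index.

\subsection{Recovering individual supports}

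For distinct $u,v\in[d]$, we estimate $\E[X_u^2X_v^2]$ by the affinity
\begin{equation}\label{eq:T}
T_{uv}=\MoM_{L_2}\big(\hat X^{(1)}_{ju}\hat X^{(2)}_{ju}\hat X^{(3)}_{jv}\hat X^{(4)}_{jv}:j\in[n]\big),\qquad L_2=\Big\lceil\log_2\frac{2k^2\ell^2}\delta\Big\rceil.
\end{equation}
We take a coordinate of $\hSun$, group it with the $k-1$ others that have the highest affinity to it, remove this group, and repeat. The procedure does not require knowledge of $\lambda_0$, $c$ or $c_2$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{$(Y_j,\Phi_j)_{j\in[n]}$, $k$, $\ell$, $\delta$}
\KwOutput{Disjoint sets $\hat\cS_1,\ldots,\hat\cS_\ell$ of size $k$}
Compute the proxies \eqref{eq:proxy} and the estimates \eqref{eq:lambda}.\;
Let $\hSun$ consist of the $k\ell$ coordinates $u$ with the largest $\tilde\lambda_u$, and set $\cU\leftarrow\hSun$.\;
\For{$i=1,\ldots,\ell$}{
Let $u$ be the smallest element of $\cU$.\;
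Let $\hat\cS_i$ consist of $u$ and the $k-1$ coordinates $v\in\cU\setminus\{u\}$ with the largest $T_{uv}$.\;
Set $\cU\leftarrow\cU\setminus\hat\cS_i$.\;
}
\caption{Support recovery from split measurements}
\label{alg}
\end{algorithm}

\section{Analysis of the estimator}\label{sec:analysis}

Throughout this section, Assumptions \ref{ass:x} and \ref{ass:phi} hold, $4\le m<k$, and
\[
K=48\,c\,c_2\,\frac km .
\]
Both steps of the estimator rest on the following calculation.

\begin{lemma}[Products of proxies]\label{lem:product}
Let $p\in\{2,4\}$, let $u_1,\ldots,u_p\in[d]$ be not necessarily distinct, and put $Z=\prod_{b=1}^p\hat X^{(b)}_{u_b}$. Then
\[
\E[Z]=\E[X_{u_1}\cdots X_{u_p}]\qquad\text{and}\qquad\E[Z^2]\le(\lambda_0K)^p.
\]
\end{lemma}

\begin{proof}
Condition on $X$ and fix $u\in[d]$. The proxy $\hat X^{(b)}_u$ is the average of the $s$ conditionally independent variables
\[
\xi_r=m\,\Phi(r,u)\sum_{t=1}^d\Phi(r,t)X_t,\qquad r\in R_b.
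\]
By Assumption~\ref{ass:phi}, $\E[\xi_r\mid X]=X_u$. Moreover, $\E[\Phi(r,u)^2\Phi(r,t)\Phi(r,t')]=0$ for $t\ne t'$, because one of $t,t'$ differs from $u$ and the corresponding entry occurs only once. Hence
\[
\E[\xi_r^2\mid X]=m^2\sum_{t=1}^d\E[\Phi(r,u)^2\Phi(r,t)^2]\,X_t^2\le c_2\|X\|_2^2.
\]
Averaging over $R_b$, we obtain
\[
\E[\hat X^{(b)}_u\mid X]=X_u,\qquad \E[(\hat X^{(b)}_u)^2\mid X]\le V_u:=X_u^2+\frac{c_2}s\|X\|_2^2.
\]
The four proxies use disjoint rows of $\Phi$, so they are independent given $X$. Therefore
\begin{equation}\label{eq:cond}
\E[Z\mid X]=\prod_{b=1}^pX_{u_b},\qquad\E[Z^2\mid X]\le\prod_{b=1}^pV_{u_b}.
\end{equation}

It remains to average over $X$. Under $\dP^{(i)}$, only the $k$ coordinates in $\cS_i$ can be nonzero, and $\|X_t^2\|_{L^4}\le6c\lambda_0$ for every $t$ by subgaussianity (Lemma~\ref{lem:subg}). The triangle inequality gives
\[
\|V_u\|_{L^4}\le6c\lambda_0\Big(1+\frac{c_2k}s\Big)\le6c\lambda_0\Big(1+\frac{7c_2k}m\Big)\le\lambda_0K.
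\]
This holds under each component, hence also under the mixture. By \eqref{eq:cond}, H\"older's inequality and $p\le4$, we get $\E[Z^2]\le\prod_{b}\|V_{u_b}\|_{L^p}\le(\lambda_0K)^p$. Taking expectations in the first identity of \eqref{eq:cond} gives $\E[Z]$.
\end{proof}

We will pair this with the standard guarantee for the median of means (Lemma~\ref{lem:mom}). For i.i.d.\ variables of variance at most $\sigma^2$, if $n\ge L\lceil16\sigma^2/\tau^2\rceil$, then $\MoM_L$ differs from the mean by less than $\tau$ with probability at least $1-2^{-L}$.

\subsection{Recovering the union: Analysis}

\begin{lemma}\label{lem:union}
If $n\ge L_1\lceil64\ell^2K^2\rceil$, then $\hSun=\Sun$ with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:product} with $p=2$, the products in \eqref{eq:lambda} have variance at most $(\lambda_0K)^2$ and mean
\[
\E[X_u^2]=\begin{cases}\lambda_0/\ell,&\text{if }u\in\Sun,\\0,&\text{otherwise.}\end{cases}
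\]
Apply Lemma~\ref{lem:mom} with $\tau=\lambda_0/(2\ell)$ to each $u\in[d]$. Except with probability $d\,2^{-L_1}\le\delta/2$, we have $\tilde\lambda_u>\tau$ for all $u\in\Sun$ and $\tilde\lambda_u<\tau$ for all other $u$.
\end{proof}

\subsection{Recovering individual supports: Analysis}

\begin{lemma}\label{lem:pairs}
If $n\ge L_2\lceil64\ell^2K^4\rceil$, then the following holds with probability at least $1-\delta/2$. For all distinct $u,v\in\Sun$, we have $T_{uv}>\lambda_0^2/(2\ell)$ if and only if $u$ and $v$ lie in the same support.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:product} with $p=4$ and Assumption~\ref{ass:x}, the products in \eqref{eq:T} have variance at most $(\lambda_0K)^4$ and mean
\[
\E[X_u^2X_v^2]=\begin{cases}\lambda_0^2/\ell,&\text{if $u$ and $v$ lie in the same support,}\\0,&\text{otherwise.}\end{cases}
\]
Apply Lemma~\ref{lem:mom} with $\tau=\lambda_0^2/(2\ell)$ to each ordered pair of distinct elements of $\Sun$. The total failure probability is at most $(k\ell)^22^{-L_2}\le\delta/2$.
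\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For a suitable $C$, condition \eqref{eq:new} implies the hypotheses of Lemmas \ref{lem:union} and \ref{lem:pairs}. By a union bound, both conclusions hold with probability at least $1-\delta$. Lemma~\ref{lem:pairs} concerns the fixed set $\Sun$, so the two steps may use the same samples.

On this event, Algorithm~\ref{alg} starts with $\cU=\Sun$. Whenever $\cU$ is a union of true supports and $u\in\cU$, the $k-1$ largest affinities $T_{uv}$, $v\in\cU\setminus\{u\}$, belong to the other elements of the support containing $u$. Each round therefore outputs and removes one true support. This proves the first assertion.

Now assume the hypotheses of the second assertion. They give $m\ge(\log k)^2\ge4$, so the first assertion applies, and we only need to compare \eqref{eq:new} with \eqref{eq:old}. Since $\ell^2(\log k)^4/\varepsilon\ge1$ and
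\[
\log\frac{k\ell}\delta\le2\log(k\ell)\max\Big\{1,\log\frac1\delta\Big\},
\]
the first term of \eqref{eq:new} is at most twice the first term of \eqref{eq:old}. If $d>k\ell$, then $d=k\ell+(d-k\ell)\le2k\ell(d-k\ell)$, so the same holds for the second terms. If $d=k\ell$, the second term of \eqref{eq:new} is smaller than the first. This proves \eqref{eq:old}. \qed

\section{Discussion}\label{sec:discussion}

Up to a constant, the first term of \eqref{eq:new} improves on that of \eqref{eq:old} by a factor of at least $\ell^2(\log k)^4/\varepsilon$. At the smallest accuracy parameter, $\varepsilon=1/(k\ell)$, this factor is $k\ell^3(\log k)^4$. Subgaussianity of the samples entered only through the bound $\E[X_u^8]=O(\lambda_0^4)$ under each component, which can therefore replace it. Algorithm~\ref{alg} evaluates at most $k\ell^2$ affinities, so it uses $O(nmd+nk\ell^2)$ arithmetic operations and comparisons.

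The theorem of \cite{RMT} is a statement about sample complexity, and we have proved it with a different estimator. Our argument gives no guarantee for the spectral algorithm of \cite{RMT}, and we have not compared the two methods numerically. We also do not claim that \eqref{eq:new} is optimal. Whether the fourth power of $k/m$ can be brought closer to the second power that suffices for a single support is not settled here.

\appendix

\section{Useful lemmas}

\begin{lemma}[Median of means \cite{NY,JVV,AMS}]\label{lem:mom}
Let $Z_1,\ldots,Z_n$ be i.i.d.\ with mean $\mu$ and variance at most $\sigma^2$, where $\sigma>0$. If $\tau>0$ and $n\ge L\lceil16\sigma^2/\tau^2\rceil$, then
\[
\Pr\big(|\MoM_L(Z_j:j\in[n])-\mu|\ge\tau\big)\le2^{-L}.
\]
\end{lemma}

\begin{proof}
Call a batch bad if its average differs from $\mu$ by at least $\tau$. The batches are independent, and by Chebyshev's inequality each is bad with probability at most $1/16$. If the median differs from $\mu$ by at least $\tau$, then at least $L/2$ batches are bad. By a union bound over sets of batches, this has probability at most $2^L\,16^{-L/2}=2^{-L}$.
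\end{proof}

\begin{lemma}\label{lem:subg}
If $Z$ is centered and $Z\sim\sbg(\sigma^2)$, then $\|Z^2\|_{L^4}\le6\sigma^2$.
\end{lemma}

\begin{proof}
The Chernoff bound gives $\Pr(|Z|\ge x)\le2e^{-x^2/(2\sigma^2)}$. Hence
\[
\E[Z^8]\le\int_0^\infty16x^7e^{-x^2/(2\sigma^2)}\,dx=768\,\sigma^8\le(6\sigma^2)^4.\qedhere
\]
\end{proof}

\end{document}
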